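# The price of unknown routing in the deployment of virtual network functions against denial of service attacks

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the robust model of Gicquel, Vanier and Papadimitriou, a provider deploys filtering virtual network functions (VNFs) against an attack whose routing it does not know. We ask what this lack of information costs. For a given topology and one type of VNF, we study the largest possible ratio between the robust optimum and the cost of stopping the worst routing when that routing is disclosed in advance. If nodes may have arbitrary computing limits, this price equals the max leaf number of the topology within a factor of 2. If there are no computing limits, it is governed by a separation parameter $c$, the closure number: it lies between $\Omega(c/\log\log c)$ and $2c$, and both orders are attained. In this second setting, the worst price on $n$ nodes is $\Theta(\sqrt n)$ in general and $\Theta(n^{1/3})$ on planar topologies, and the price is bounded on a family of topologies exactly when their treewidth is bounded.

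**Keywords:** Distributed denial of service, Network function virtualization, Robust optimization, Value of information, Treewidth, Max leaf number.

## 1 Introduction

A distributed denial of service (DDoS) attack sends traffic from many ingress points to one target. An internet service provider (ISP) can stop it by launching VNFs on its nodes, each of which removes a bounded amount of traffic. Under 5G network slicing, however, routes are chosen by the customer. Gicquel et al. (2022) therefore require one placement of VNFs to stop every routing compatible with the attack volumes and the link bandwidths, and they give an exact algorithm for finding the cheapest such placement.

Their model leaves a natural question unasked: how much would the ISP save if its customer disclosed the routing? We call the worst-case ratio between the two costs the *price of unknown routing*. If filtering capacity were divisible and could be installed anywhere without limit, a minimum cut would show that this price is 1. Any larger price thus comes from two features of the model: servers have limited resources, and VNFs come in whole units. These two features turn out to depend on very different properties of the network.

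We make three contributions, all for one VNF type unless stated otherwise. First, with arbitrary computing limits, the price on every topology lies between its max leaf number and twice that number (Proposition 1). Second, without computing limits, we determine the price on every topology up to a doubly logarithmic factor in terms of the closure number, and we show that this factor cannot be reduced (Propositions 2 to 4). Third, still without computing limits, we obtain the exact worst-case orders for general, planar and bounded-treewidth topologies (Proposition 5). The upper bound in terms of the closure number extends to $V$ types of VNFs at the cost of a factor $V+1$ (Proposition 6).

Section 2 discusses earlier work and Section 3 defines the problem. Sections 4 and 5 treat networks with and without computing limits. Section 6 concludes.

## 2 Related works

We review in turn filter placement, the closest known bounds, and the origin of our tools.

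### 2.1 Placement of filters

Sang et al. (2017) place capacitated VNFs on known paths, which is the problem faced by our informed ISP. Junosza-Szaniawski et al. (2022) place sensors against unknown multipath attacks, but their sensors have no capacity limit. Comparing a static decision with an informed one is a classical theme: see Bertsimas and Goyal (2010) and, for network design, Goyal et al. (2011). We know of no such comparison for the present model.

### 2.2 Cooperative games on graphs

The robust constraints are the core inequalities of a flow game whose players are the nodes. The minimum cut solution of the divisible case is the argument of Kalai and Zemel (1982). For games whose coalitions must be connected in a graph, Meir et al. (2013) bound the ratio between covering and packing by the treewidth plus one. Bousquet et al. (2015) show that this order is right on every graph when the game is arbitrary.

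Applied to rounded flow values, these results bound our price without computing limits by $O(\text{treewidth})$. That bound is therefore not new, and it is the best previous one we know of. It gives $O(\sqrt n)$ on planar topologies, where the true order is $n^{1/3}$.

### 2.3 Closures and Steiner trees

Enlarging a node set until the remaining components have few neighbours is a familiar step in protrusion decompositions (Bodlaender et al., 2016). Related closures appear in Drange et al. (2016) and Korhonen et al. (2023). Our Lemma 3 is an uncrossing argument in the style of Bellenbaum and Diestel (2002).

Lemma 4 adapts the growth process of Goemans and Williamson (1995). The logarithmic integrality gap of node-weighted Steiner tree (Guha et al., 1999) would give it with a single logarithm. A doubly logarithmic barrier for budgeted node-weighted trees appears in Kortsarz and Nutov (2011), and the construction of Section 5.4 is in the same spirit.

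## 3 Problem description and mathematical modeling

### 3.1 Problem definition

A *topology* is a connected undirected graph $G$ on a set $\mathcal N$ of $n\ge2$ nodes. The target $t$ lies outside $G$ and hosts no VNF. An *instance* on $G$ specifies:

- directed links with positive bandwidths, each being an orientation of an edge of $G$ (both orientations may be present) or a link from a node to $t$;
- an attack volume $F_v\ge0$ at each node $v$, which is a *source* if $F_v>0$;
- a limit $u_v\in\mathbb Z_+\cup\{\infty\}$ on the number of VNFs at each node.

Until Section 5.6 there is one VNF type, with cost and capacity normalized to 1. The computing constraints of Gicquel et al. then reduce to the limits $u_v$.

A *path* is a directed path from a source to $t$, and we do not count $t$ among its nodes. A *routing* assigns flows to paths within the volumes and bandwidths. A *placement* is an integer vector $x$ with $0\le x\le u$. It *stops* a routing if the capacity of each node can be shared among the paths through it so that every path receives at least its flow. It is *robust* if it stops every routing.

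Write $x(S)=\sum_{v\in S}x_v$, and similarly for other vectors. Let $\nu(S)$ be the largest flow that can be routed on paths contained in $S$, and let $\nu=\nu(\mathcal N)$. By the supply–demand theorem for transportation problems, $x$ is robust if and only if
$$x(S)\ge\nu(S)\qquad\text{for all }S\subseteq\mathcal N.\tag{1}$$
These are the robust constraints of Gicquel et al. Both sides are additive over the components of $G[S]$, so it suffices to check connected sets.

We consider feasible instances with $\nu>0$, and compare
$$Z^*=\min\{x(\mathcal N):x\text{ is robust}\},\qquad W=\max_f\ \min\{x(\mathcal N):x\text{ stops the routing }f\}.$$
Clearly $W\le Z^*$. Let $\Pi(G)$ be the supremum of $Z^*/W$ over all instances on $G$. Let $\pi(G)$ be the supremum over the instances without computing limits, that is, with $u\equiv\infty$.

For $A\subseteq\mathcal N$, we write $\partial A$ for the set of neighbours of $A$ outside $A$, and $\bar A=A\cup\partial A$. Two sets *touch* if they intersect or are joined by an edge.

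### 3.2 Mathematical formulation in terms of two cuts

Let $K$ be a smallest set of nodes meeting every path, and let $\kappa=|K|$. Take also a minimum cut, made of links and source volumes. Let $\mu_v$ be the total capacity of the cut links leaving $v$, plus $F_v$ if the volume of $v$ is cut. Then $\mu(\mathcal N)=\nu$.

**Lemma 1.** *(a) We have $W\ge\max(\nu,\kappa)$. Without computing limits, $W\le\nu+\kappa$.*

*(b) A placement $x$ is robust if every connected set $S$ meeting $K$ satisfies $x(S)\ge\mu(S)$ or $x(S)=u(S)$.*

*Proof.* (a) Stopping a maximum flow takes at least $\nu$ VNFs. By Menger's theorem there are $\kappa$ node-disjoint paths, and a small flow on each of them takes $\kappa$ VNFs. Without limits, assign each path of a given routing to one of its nodes in $K$ and round the loads up.

(b) If $S$ misses $K$, then $\nu(S)=0$. Every path in $S$ uses a cut element counted in $\mu(S)$, so $\nu(S)\le\mu(S)$. Finally, feasibility gives $\nu(S)\le u(S)$. □

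### 3.3 Two illustrative examples

In both examples there are no computing limits and all bandwidths equal an integer $p\ge2$. Both have $\nu=p$ and $\kappa\le p$, so $W\le2p$.

*Complete bipartite graph.* There are $p^2$ sources of volume $1/p$. Each is linked to $p$ gateways, and each gateway is linked to $t$. Suppose that $j$ sources carry a VNF. Applying (1) to the other sources and one gateway shows that each gateway needs $(p^2-j)/p$ VNFs. Hence $Z^*\ge p^2$, and the price is at least $p/2$.

*Long grid.* Take a grid with $p$ rows and $p^2$ columns, with links in both directions. The nodes of the first column are linked to $t$, and each column contains one source of volume $1/p$. In an optimal placement, some row carries at most $Z^*/p$ VNFs and at least $p^2-Z^*$ columns carry none. Applying (1) to the union of that row and those columns gives $Z^*/p\ge(p^2-Z^*)/p$. Hence $Z^*\ge p^2/2$, and the price is at least $p/4$.

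## 4 Networks with computing limits

Let $\ell(G)$ be the maximum of $|\partial C|$ over connected sets $C$. For $n\ge3$, this is the *max leaf number*, the largest number of leaves of a spanning tree.

**Proposition 1.** *For every topology, $\ell(G)\le\Pi(G)\le2\ell(G)$.*

*Proof.* Write $\ell=\ell(G)$ and take a connected $C$ with $|\partial C|=\ell$. Put a source of integer volume $M$ in $C$. Use all links inside $C$, from $C$ to $\partial C$, and from $\partial C$ to $t$, with bandwidth $M$. Set $u=0$ on $C$ and $u=\infty$ elsewhere. By (1), each node of $\partial C$ needs $M$ VNFs, whereas $W\le M+\ell$. Letting $M$ grow proves the lower bound.

For the upper bound, take any instance. We raise a real vector $y\le u$, starting from zero. Call a node $v$ *full* if $y_v=u_v$. Let $R$ be the union of those components of the subgraph of full nodes that meet $K$. Define the *frontier*
$$\Phi=(K\cup\partial R)\setminus R.$$
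No frontier node is full. Each component of $R$ contains a node of $K$ and has at most $\ell$ neighbours, so $|\Phi|\le\ell\kappa$.

For a node $v$, let $\Gamma(v)=\{v\}$ if $v\in\Phi$. Otherwise, let $\Gamma(v)$ be the set of neighbours of the component of $G-\Phi$ containing $v$. In both cases $\Gamma(v)\subseteq\Phi$ and $|\Gamma(v)|\le\ell$.

Process the nodes one at a time. While processing $v$, raise $y$ at unit rate on $\Gamma(v)$ for a duration $\mu_v$, and update $R$, $\Phi$ and $\Gamma(v)$ whenever a node becomes full. At the end, $y(\mathcal N)\le\ell\nu$. A node leaves the frontier only by becoming full, so all fractional coordinates lie in the final frontier. Thus $x=\lceil y\rceil$ is a placement with
$$x(\mathcal N)\le\ell(\nu+\kappa)\le2\ell W.$$

Let $S$ be connected and meet $K$. If $S$ is contained in the final $R$, then $x(S)=u(S)$. Otherwise, since $R$ only grows, $S$ meets $\Phi$ at all times. For $v\in S$, a shortest route in $G[S]$ from $v$ to $\Phi$ ends in $\Gamma(v)$. Processing $v$ therefore adds at least $\mu_v$ to $y(S)$, and so $x(S)\ge\mu(S)$. By Lemma 1(b), $x$ is robust. □

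## 5 Networks without computing limits

### 5.1 The closure number and the upper bound

Call $X\subseteq\mathcal N$ *$d$-closed* if every component of $G-X$ has at most $d$ neighbours. The *closure number* $\operatorname{cl}(G)$ is the least integer $d\ge1$ such that every $K\subseteq\mathcal N$ has a $d$-closed superset of size at most $d|K|$. This property is preserved when $d$ increases.

**Proposition 2.** *For every topology, $\pi(G)\le2\operatorname{cl}(G)$.*

*Proof.* Let $d=\operatorname{cl}(G)$, take $K$ and $\mu$ from Section 3.2, and let $X\supseteq K$ be $d$-closed with $|X|\le d\kappa$. Place VNFs only on $X$, setting
$$x_v=\Big\lceil\mu_v+\sum_{C:\,v\in\partial C}\mu(C)\Big\rceil,\tag{2}$$
where $C$ ranges over the components of $G-X$. Then $x(\mathcal N)\le d\nu+d\kappa\le2dW$.

If a connected set $S$ meets both $K$ and a component $C$, then it meets $\partial C$. Hence $x(S)\ge\mu(S)$ for every connected $S$ meeting $K$, and Lemma 1(b) applies. □

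### 5.2 Properties of closed sets

Let $w$ be the treewidth of $G$ plus one, and let $c=\operatorname{cl}(G)$.

**Lemma 2.** *(a) $c\le\lceil\sqrt n\rceil$. (b) $c\le2w$. (c) $w\le c(c+1)$. (d) Let $d\ge1$ be an integer. If every $K$ with $|K|\le9w$ has a $d$-closed superset of size at most $d|K|$, then $c\le3d$.*

*Proof.* (a) Take $X=K$ if $|K|\le\lceil\sqrt n\rceil$, and $X=\mathcal N$ otherwise.

(b) This is the standard argument, and it does not need $G$ to be connected. In a rooted tree decomposition with bags of size at most $w$, mark one bag for each node of $K$. Close the marked set under lowest common ancestors. At most $2|K|$ bags are now marked, and each unmarked component of the tree is adjacent to at most two of them. Their union is $2w$-closed and has size at most $2w|K|$.

(c) We show by induction on $|C|$ that, if $C$ is connected and $|\partial C|\le c$, then $G[\bar C]$ has a tree decomposition with bags of size at most $c(c+1)$ and with $\partial C$ in the root bag. Pick $v\in C$ and a $c$-closed $X\supseteq\partial C\cup\{v\}$ of size at most $c(c+1)$. Use $X\cap\bar C$ as the root bag. The components of $G[C\setminus X]$ are components of $G-X$, so induction gives decompositions to attach to it. Now take $C=\mathcal N$.

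(d) We show by induction that every $K$ with $k=|K|\ge3w$ has a $d$-closed superset of size at most $3d(k-2w)$. For $k\le9w$ this follows from the hypothesis.

Let $k>9w$. There are sets $A_1,A_2$ covering $\mathcal N$, with no edge between $A_1\setminus A_2$ and $A_2\setminus A_1$, such that $|A_1\cap A_2|\le w$ and $|K\setminus A_i|\le2k/3$ (Robertson and Seymour, 1986). Put $K_i=(K\cap A_i)\cup(A_1\cap A_2)$. Then $3w\le|K_i|<k$ and $|K_1|+|K_2|\le k+2w$.

Let $X_i\supseteq K_i$ be given by induction, and let $X=(X_1\cap A_1)\cup(X_2\cap A_2)$. Every component of $G-X$ is a component of $G-X_1$ or of $G-X_2$. So $X$ is $d$-closed, contains $K$, and has size at most $3d(k-2w)$. □

Given sets $K,Y\subseteq\mathcal N$ and an integer $d$, a *pocket* is a set $A$ with
$$A\cap K=\emptyset,\qquad\partial A\subseteq Y,\qquad|\partial A|\le d.$$
The next lemma shows that a smallest closed set cannot be hidden in pockets.

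**Lemma 3.** *Let $X$ be a smallest $d$-closed superset of $K$. For every $Y$, at most $|Y|$ nodes of $X$ belong to $Y$ or to a pocket.*

*Proof.* For any sets $A$ and $B$, we have $\partial(A\setminus\bar B)\subseteq(\partial A\setminus B)\cup(A\cap\partial B)$. Therefore
$$|\partial(A\setminus\bar B)|\le|\partial A|-|B\cap\partial A|+|A\cap\partial B|.\tag{3}$$

Consider the families of pockets that cover every node outside $Y$ lying in some pocket. Choose such a family $\mathcal A$ of least total size. Suppose that two members $A,B$ touch, with $|A\cap\partial B|\le|B\cap\partial A|$. By (3), $A\setminus\bar B$ is a smaller pocket, and the nodes it loses lie in $B\cup Y$. This contradicts the choice of $\mathcal A$, so no two members touch.

For $I\subseteq\mathcal A$, let $A_I$ be the union of the members of $I$, and let $A^*=A_{\mathcal A}$. Then $\partial A_I=\bigcup_{A\in I}\partial A$ is contained in $Y\setminus A^*$.

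For each component $C$ of $G-X$, choose $I$ maximizing
$$g(I)=|A_I\cap\partial C|-|C\cap\partial A_I|,$$
and put $C'=C\setminus\overline{A_I}$. Since $g(I)\ge g(\emptyset)=0$, (3) gives $|\partial C'|\le d$. For any $J\subseteq\mathcal A$, we have $A_J\cap\partial C'\subseteq A_{J\setminus I}\cap\partial C$, and
$$|A_{J\setminus I}\cap\partial C|-|C'\cap\partial A_{J\setminus I}|=g(I\cup J)-g(I)\le0.$$
Hence $|A_J\cap\partial C'|\le|C'\cap\partial A_J|$. Let $D$ be the union of the sets $C'$. Summing over $C$ gives
$$|A_J\cap\partial D|\le|D\cap\partial A_J|\qquad\text{for all }J\subseteq\mathcal A.\tag{4}$$

For $A\in\mathcal A$, put $A'=A\setminus\bar D$. By (3) and (4), $|\partial A'|\le d$. The sets $C'$ and $A'$ avoid $K$, and no two of them touch. The complement $X'$ of their union is therefore a $d$-closed superset of $K$.

A node of $X'$ in $A^*$ lies in $A^*\cap\partial D$. By (4), there are at most $|D\cap Y|$ such nodes. A node of $X'$ outside $A^*$ lies in $X\setminus A^*$ or in $Y\setminus(X\cup D)$. As $D\cap X=\emptyset$, we obtain
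$$|X|\le|X'|\le|X\setminus A^*|+|Y\setminus X|.$$
Thus $|X\cap A^*|\le|Y\setminus X|$, and adding $|X\cap Y|$ proves the lemma. □

### 5.3 The lower bound

We now show that an attacker can cheaply collect most of the volume that is not in a pocket.

**Lemma 4.** *Let $x:\mathcal N\to\{0,\dots,M\}$ have support $Y\supseteq K\ne\emptyset$ and total $B$, and let $L=\lceil\log_2M\rceil$. Let $F\ge0$ satisfy $F(S)\le x(S)$ for every connected $S$ meeting $K$. For an integer $d\ge1$, let $T$ be the set of nodes outside $Y$ that lie in no pocket. Then*
$$F(T)\le300\ln(4L+4)\,B/d.$$

*Proof.* Form $G^+$ by joining $t$ to $K$, and set $x_t=0$. Give each edge the length $\max(x_v,x_{v'})$, where $v,v'$ are its ends. If this length is positive, fix an end attaining it as the *owner* of the edge. Let $\beta(C)$ be the set of owners of the edges leaving a set $C$. We first observe:

(∗) If $C$ contains some $v\in T$, avoids $t$, and is left by no edge of length zero, then $|\beta(C)|>d$.

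Indeed, the component $A$ of $v$ in $G^+-\beta(C)$ lies in $C$. It avoids $K$, since each node of $K\cap C$ owns its edge to $t$. Also $\partial A\subseteq\beta(C)\subseteq Y$. If $|\beta(C)|\le d$, then $A$ would be a pocket.

*Step 1: a growth process.* The *class* of $y\in Y$ is $\lceil\log_2x_y\rceil$. Form $Q\subseteq Y$ by selecting nodes independently with probability $\theta=\min\{1,\,2\ln(4L+4)/d\}$.

We grow a forest whose components are called *clusters*. The initial clusters are the components formed by the edges of length zero, and none is active. An edge between two clusters is paid for at a rate equal to the number of these two that are active. Once its length is paid, it joins the forest, with ties broken by a fixed rule. The merged cluster is active if one of its parts was active and it does not contain $t$.

Phase $j=0,1,\dots$ lasts $4\cdot2^j$. During it, a node of $Y$ is *light* if its class is at most $j$, and *heavy* otherwise.

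- At the start of phase $j$, activate every cluster that avoids $t$ and contains a node of $Q$ of class $j$.
- At the end of the phase, an active cluster $D$ *survives* if, at every instant of the second quarter of the phase, the sets $\beta(C)$ of the then active clusters $C\subseteq D$ together contained at least $d/2$ light nodes. Otherwise $D$ *falls asleep* and becomes inactive.

The history up to the end of phase $j$ depends only on the selection in classes at most $j$.

*Step 2: few clusters are active.* Let $n_j$ clusters be active at the start of phase $j$, after the activations, and let $s_j$ survive it. Each survivor $D$ charges each light node $y$ for the time in the second quarter during which $y\in\beta(C)$ for some active $C\subseteq D$. So $D$ charges at least $2^jd/2$ in total.

Suppose that $D$ charges $y$ at time $\tau$. The cluster concerned stays active until the phase ends. It contains $y$ by time $\tau+x_y$, and both ends of all edges owned by $y$ by time $\tau+2x_y$, which is within the phase. Afterwards $y$ owns no edge leaving a cluster. Hence $y$ is charged by only one survivor, in only one phase, and for at most $2x_y$.

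It follows that $\sum_j2^js_j\le4B/d$, so the process terminates. A node $y$ of class $j$ has $2^j<2x_y$, and therefore
$$\Lambda:=\sum_j2^jn_j\le8B/d+2x(Q).\tag{5}$$

*Step 3: most of $T$ is collected.* Regard the initial clusters as falling asleep at the end of phase $-1$. If $D$ falls asleep at the end of phase $j$, let $H(D)$ be the set of nodes of class greater than $j$ that own an edge with an end in $D$.

Call $v\in T$ *unlucky* if its cluster $D$ falls asleep at some point with $|H(D)|\ge d/2$ and $H(D)\cap Q=\emptyset$. This requires $-1\le j<L$. The selection in $H(D)$ is independent of the history, so $v$ is unlucky with probability at most $(L+1)(1-\theta)^{d/2}\le1/4$.

Whenever $H(D)\cap Q\neq\emptyset$, choose a node $y(D)$ in this set, and an end $z(D)\in D$ of an edge owned by $y(D)$. For $y\in Q$, follow its cluster from the start of the phase of its class until the cluster first contains $t$ or falls asleep as some $D$. Let $P_y$ be the forest path from $y$ to $t$ in the first case, and to $z(D)$ in the second. If $z(D)$ is undefined, let $P_y=\{y\}$. Let $S$ consist of the nodes of all these paths and all nodes with $x_v=0$.

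We claim that every lucky $v\in T$ is connected to $t$ in $G^+[S]$. By (∗), its initial cluster $D_0$ has $|H(D_0)|>d$. So $y(D_0)$ exists and is connected to $v$ in $G^+[S]$.

Suppose now that $y\in Q$, of class $i$, is connected to $v$ in $G^+[S]$ and owns an edge with an end in the cluster of $v$ when phase $i$ begins. If $P_y$ ends at $t$, we are done. Otherwise the cluster of $y$ stays active until it falls asleep as some $D$, at the end of a phase $j\ge i$. It contains $v$ from the end of the first quarter of phase $i$ onwards.

Since $D$ does not survive, at some instant of the second quarter of phase $j$ the active cluster $C\ni v$ has fewer than $d/2$ light nodes in $\beta(C)$. By (∗), it has more than $d/2$ heavy ones, and they all belong to $H(D)$. As $v$ is lucky, $y(D)$ exists. This node is connected to $y$ through $P_y$, has a larger class, and satisfies the same assumption as $y$. Classes are bounded, so the claim follows.

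The component of $t$ in $G^+[S]$, with $t$ removed, is a disjoint union of connected sets meeting $K$. Hence the lucky nodes have total volume at most $x(S)$, and
$$\tfrac34F(T)\le\mathbb E\,x(S).\tag{6}$$

*Step 4: the cost of $S$.* Let $\Psi$ be the union of the paths $P_y$. Root each of its trees at a node of $Q$ and charge every other node to its parent edge. This gives $x(S)\le x(Q)+\operatorname{length}(\Psi)$.

The length of $\Psi$ is the integral over time of the sum, over active clusters, of the number of edges of $\Psi$ leaving them. Contracting the current clusters turns $\Psi$ into a forest. In this forest, the degrees of the active clusters sum to at most twice their number plus the number of inactive leaves. The number of active clusters integrates to at most $4\Lambda$.

An inactive leaf contains an end of some $P_y$ whose two ends are still in different clusters. That end is of one of three kinds.

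- It is $t$. This leaf matters only while some cluster is active, so it contributes at most $4\Lambda$.
- It is a node $y\in Q$ whose phase has not begun. Phase $i$ begins before time $4\cdot2^i$, so these leaves contribute at most $8x(Q)$.
- It is a node $z(D)$, where $D$ has not yet fallen asleep. At most $n_j$ clusters fall asleep at the end of phase $j\ge0$, which is before time $8\cdot2^j$. These leaves contribute at most $8\Lambda$.

With (5), we obtain $x(S)\le20\Lambda+9x(Q)\le160B/d+49x(Q)$. Since $\mathbb E\,x(Q)=\theta B$, the lemma follows from (6). □

**Proposition 3.** *For every topology, with $c=\operatorname{cl}(G)$, we have $\pi(G)=\Omega\big(c/\log\log(c+2)\big)$, where the implied constant is absolute.*

*Proof.* As $\pi(G)\ge1$, we may assume $c\ge4$. Let $d=\lceil c/3\rceil-1$, so that $3d<c$. By Lemma 2(c) and (d), there is a set $K$ of size $k$, with $1\le k\le9c(c+1)$, whose smallest $d$-closed superset $X$ has $|X|>dk$.

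Use both orientations of every edge and a link from each node of $K$ to $t$, all with bandwidth $k$. Give each node of $X$ the volume $k/|X|$. Then $\nu=k$ and $\kappa\le k$, so $W\le2k$. Moreover, $\nu(S)=F(S)$ for every connected $S$ meeting $K$.

Let $x$ be an optimal robust placement and $Y$ its support. By (1), $K\subseteq Y$. By optimality, $x_v\le k$ for all $v$.

If $Z^*\ge|X|/2$, then $Z^*>dk/2$. Otherwise $|Y|<|X|/2$. By Lemma 3, more than half of $X$ then lies in the set $T$ of Lemma 4, so $F(T)>k/2$. Applying Lemma 4 with $M=k$ gives, in both cases,
$$\frac{Z^*}{W}\ge\frac{d}{1200\ln(4\lceil\log_2k\rceil+4)}.$$
Since $k=O(c^2)$, the result follows. □

### 5.4 Tightness of the two bounds

Both graphs of Section 3.3 have treewidth $p$ and price at least $p/4$. By Lemma 2(b), they attain the order of Proposition 2. The order of Proposition 3 is attained as well.

**Proposition 4.** *There are topologies with arbitrarily large closure number $c$ and with $\pi(G)=O(c/\log\log c)$.*

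*Proof.* For an integer $\lambda\ge2$, let
$$h=9^\lambda,\qquad m=\binom{4\lambda}{2\lambda},\qquad q=\lfloor m^h/(2\lambda)\rfloor,\qquad d=2\lambda q.$$
Then $d\le m^h\le2d$, $m\ge\lambda^2$ and $\log\log d=O(\lambda)$.

Take a complete $m$-ary tree of height $h$. Replace each tree vertex $a$ by a clique $B_a$ of $2d$ nodes, split into $4\lambda$ blocks of size $q$. The children of $a$ correspond to the $m$ ways of choosing $2\lambda$ blocks of $B_a$. The clique of each child is completely joined to its chosen blocks.

This graph is $d$-connected and has $2d^2\le n\le8d^2$ nodes. The only $(d-1)$-closed superset of a set of $d$ nodes is thus $\mathcal N$. With Lemma 2(a), this gives $d\le c\le3d$.

A set of $s<\lambda$ blocks is avoided by a fraction
$$\prod_{i=0}^{s-1}\frac{2\lambda-i}{4\lambda-i}\ge\delta:=3^{-\lambda}\tag{7}$$
of the children.

Take an instance without limits, with $K$ and $\mu$ as in Section 3.2, and put $k=W\ge\max(\nu,\kappa)$. It suffices to find a robust placement of cost $O(dk/\lambda)$. If $k\le d/\lambda$, put $k$ VNFs on each node of $K$. Otherwise, we add three placements.

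*First placement.* Put $\lceil\mu_v\rceil$ VNFs on every node $v$ of an internal clique, and on every node $v$ of a leaf clique $B_a$ with $\mu(B_a)>h$. The internal cliques contain at most $8d^2/m\le8dk/\lambda$ nodes, and there are at most $k/h$ such leaf cliques. The cost is therefore $O(dk/\lambda)$. Let $\mu'$ equal $\mu$ on the other leaf cliques and zero elsewhere.

*Second placement.* Put $E_j=h\,((1-\delta)m)^j$, which increases with $j$. For a leaf $a$, let $r_a=\mu'(B_a)\le E_0$. For $a$ at height $j\ge1$, let $\sigma_a$ be the sum of the values $r$ of its children, and let $r_a=\min(\sigma_a,E_j)$. Put $\lceil(\sigma_a-r_a)/\lambda\rceil$ VNFs on each node of $B_a$, and call this placement $y$. The differences $\sigma_a-r_a$ telescope to at most $k$, so the cost is again $O(dk/\lambda)$.

We claim that $\mu'(S)-y(S)\le r_a$ for every connected $S$ whose highest clique is $B_a$. This is clear for a leaf. For an internal vertex $a$ at height $j$, the part of $S$ in the subtree of a child is either empty, or connected with that child's clique as its highest clique. By induction, these parts contribute at most $\sigma_a$ in total. If $|S\cap B_a|\ge\lambda$, then $y(S\cap B_a)\ge\sigma_a-r_a$ and the claim holds. Otherwise, by (7), $S$ enters at most $(1-\delta)m$ of the subtrees. Their contribution is then also at most $E_j$, which proves the claim.

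Consequently, every connected $S$ satisfies
$$\mu'(S)-y(S)\le E_h\le2d\cdot9^\lambda e^{-3^\lambda}\le d/\lambda.$$

*Third placement.* Put $d/\lambda=2q$ VNFs on each node of $K$, at a cost of at most $dk/\lambda$.

The sum $x$ of the three placements satisfies $x(S)\ge\mu(S)$ for every connected $S$ meeting $K$. It is robust by Lemma 1(b). □

### 5.5 Families of topologies

**Proposition 5.** *The largest value of $\pi(G)$ is $\Theta(\sqrt n)$ over topologies with $n$ nodes, $\Theta(n^{1/3})$ over planar topologies with $n$ nodes, and $\Theta(p)$ over topologies of treewidth at most $p$. Moreover, $\pi$ is bounded on a family of topologies if and only if their treewidth is bounded.*

*Proof.* The three lower bounds follow from Section 3.3, after padding with unused nodes. The first and third upper bounds follow from Proposition 2 and Lemma 2(a) and (b). The last statement follows from Propositions 2 and 3 and Lemma 2(b) and (c).

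It remains to show that $\operatorname{cl}(G)=O(n^{1/3})$ for planar $G$. For $r\le n$, the edges of $G$ can be divided among $O(n/r)$ subgraphs, called regions, each with $O(r)$ nodes of which $O(\sqrt r)$ are shared with other regions (Frederickson, 1987). Each region has treewidth $O(\sqrt r)$ by the planar separator theorem (Lipton and Tarjan, 1979). Take $r=\lceil n^{2/3}\rceil$.

If $|K|\le n^{1/3}$, take $X=K$. Otherwise, apply the construction of Lemma 2(b) in each region to the unshared nodes of $K$ in that region. Let $X$ consist of the resulting sets and all shared nodes. Then
$$|X|=O(n^{1/3}|K|+n^{2/3})=O(n^{1/3}|K|).$$
A component of $G-X$ lies in one region. It has $O(n^{1/3})$ shared neighbours, and $O(n^{1/3})$ neighbours in the set constructed for that region. □

### 5.6 Several types of VNFs

Suppose now that there are $V$ types, with positive capacities $\phi_j$ and costs $c_j$. Both $Z^*$ and $W$ are now measured in total cost.

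**Proposition 6.** *Without computing limits, $Z^*\le2(V+1)\operatorname{cl}(G)\,W$.*

*Proof.* First discard, one at a time, any type for which another offers at least as much capacity at no greater cost. Then discard any type whose unit price $\rho_j=c_j/\phi_j$ is no lower than that of a smaller type. A VNF of the latter kind can be replaced by copies of a retained smaller type at no more than twice its cost.

We may thus assume that $\phi_j$ and $c_j$ increase with $j$ and that $\rho_j$ decreases, at the expense of replacing $W$ by some $W'\le2W$. We still write $V$ for the number of types.

For $j<V$, consider a maximum flow when each node may carry at most $\gamma_j=c_{j+1}/\rho_j$. Filtering an amount $a\le\gamma_j$ at a node costs at least $\rho_ja$: either only types up to $j$ are used there, or the cost is at least $c_{j+1}$. So $W'$ is at least $\rho_j$ times the value of this flow.

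A corresponding minimum cut consists of a node set $K_{j+1}$ and a set $E_j$ of links and source volumes. Define $\mu^j$ from $E_j$ as in Section 3.2. Then
$$c_{j+1}|K_{j+1}|+\rho_j\,\mu^j(\mathcal N)\le W'.$$
Let $K_1=K$, and let $E_V$ be an ordinary minimum cut, with vector $\mu^V$. As in Lemma 1(a), $c_1|K_1|\le W'$ and $\rho_V\mu^V(\mathcal N)\le W'$.

For each $j$, place VNFs of type $j$ by (2), using $K_j$ and $\mu^j/\phi_j$. The total cost is at most
$$\operatorname{cl}(G)\sum_j\big(c_j|K_j|+\rho_j\mu^j(\mathcal N)\big)\le(V+1)\operatorname{cl}(G)\,W'.$$

Give each path the largest index $j$ such that it meets $K_j$. The path then uses an element of $E_j$. In any routing within a connected set $S$, the paths of index $j$ therefore carry at most $\mu^j(S)$. If there is such a path, then $S$ meets $K_j$ and contains type $j$ capacity at least $\mu^j(S)$. Summing over $j$ shows that the capacity in $S$ is at least $\nu(S)$. □

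## 6 Conclusion

We measured what an ISP can lose by not knowing how an attack is routed. With one VNF type and arbitrary computing limits, the price is the max leaf number within a factor of 2, so it can be linear in $n$ even on a star. Without computing limits, it follows the closure number up to an unavoidable doubly logarithmic factor, and it is bounded on all trees. These are worst-case statements about a topology, and particular instances may have a much smaller price.

Since $W\le Z^*$, the constructions also give polynomial-time approximations of the robust optimum for one VNF type. The ratio is $2\ell(G)$ on feasible instances with computing limits, and $O(n^{1/3})$ on planar topologies without them.

We leave two questions open. The first is whether the dependence on $V$ in Proposition 6 is needed on topologies of bounded treewidth. The second is whether a bound like Proposition 1 holds when several VNF types compete for the resources of a node.
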